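# Comparing regression curves without pooling the samples — the exact order of the communication cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tests based on marked empirical processes distinguish two regression curves at the rate $N^{-1/2}$, but they are computed from the pooled data. We determine how much the holders of the two samples must communicate in order to retain this rate. The covariates lie in $[0,1]^d$, and the curves belong to a ball of $C^s$ with $s>d/2$. The unknown design densities are bounded above and below, the heteroscedastic errors have bounded fourth moments, and the sample sizes are comparable.

Suppose that the two sites have common randomness and exchange $B$ bits, where $B$ exceeds a constant. We show that the minimax separation rate for the $L^p$-norm of the integrated difference of the curves has the exact order
$$N^{-1/2}\Big(1+\frac{\min\{p,\log N\}^d}{\sqrt B}\Big),$$
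uniformly in $1\le p\le\infty$. For a real covariate, the rate $N^{-1/2}$ thus costs a bounded number of bits in the Cramér–von Mises distance and order $\log^2N$ bits in the Kolmogorov–Smirnov distance. The lower bound allows arbitrary interaction, and a single message attains it. We also characterize the index classes for which boundedly many bits suffice, and we find the order of the cost without common randomness.

AMS Classification: Primary 62G10, Secondary 62C20, 68Q11

Keywords and Phrases: comparison of regression curves, marked empirical process, communication complexity, minimax separation rate, 2-summing operators

## 1 Introduction

When two regression curves are compared, the samples often come from different laboratories, hospitals or devices. Suppose that site $i$ holds the observations
$$Y_{ij}=f_i(X_{ij})+\sigma_i(X_{ij})\varepsilon_{ij},\qquad j=1,\dots,n_i;\quad i=1,2, \tag{1.1}$$
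where $X_{ij}$ has density $r_i$ on $[0,1]^d$, and put $N=n_1+n_2$. The sites wish to test
$$H_0:f_1=f_2\quad\text{versus}\quad H_1:f_1\ne f_2. \tag{1.2}$$

There is a large literature on this problem [see e.g. Hall and Hart (1990), Delgado (1993), Kulasekera (1995), Pardo-Fernández, Van Keilegom and González-Manteiga (2007), or the recent preprint arXiv:2612.25940]. Our starting point is the work of Dette and Neumeyer (2000), who treated $d=1$ with unequal designs and heteroscedastic errors. Their marked empirical processes estimate smoothly weighted versions of
$$D(t)=\int_{[0,t]}(f_1-f_2)(x)\,dx. \tag{1.3}$$
They proposed to reject for large values of a Cramér–von Mises or a Kolmogorov–Smirnov functional, and showed that alternatives of order $N^{-1/2}$ are detected.

This rate cannot be improved, but the demands on the data can. The residuals of Dette and Neumeyer come from a fit to the pooled sample. In the competing method of Kulasekera (1995), which they also analyse, each site needs the curve fitted by the other one.

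We ask how little of this exchange is really necessary. Under the smoothness and boundedness assumptions (2.1) and (2.2) below, and with common randomness, the two functionals behave differently. Alternatives with $\|D\|_2\ge CN^{-1/2}$ can be detected with a bounded number of bits. To detect all alternatives with $\|D\|_\infty\ge CN^{-1/2}$, order $(\log N)^{2d}$ bits are necessary and sufficient. Theorem 2.2 gives the whole trade-off between bits and separation, up to constant factors, for every $L^p$-norm.

Earlier work on testing with limited communication concerns other hypotheses and distances. Szabó, Vuursteen and van Zanten (2023) obtained minimax rates in $L^2$ for a simple null hypothesis when many machines observe the same signal. Andoni, Malkin and Nosatzki (2019) studied the two-party comparison of discrete distributions in total variation, up to logarithmic factors. In our problem the entire cost is logarithmic, and it is caused by the unknown common curve. We know of no earlier bounds for this problem.

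The closest lower bound is that of Bar-Yossef, Jayram, Kumar and Sivakumar (2004) for approximating the $\ell^\infty$-distance of two vectors. Their argument changes one coordinate at a time, whereas the difficult alternatives here involve all scales at once. We combine their Hellinger inequality with the bound on Fisher information of Barnes, Han and Özgür (2020) and a flat prior on the common curve. The resulting bound depends on a random alternative essentially only through its second moments. We apply it to the Hilbert matrix, which underlies Menshov's counterexample in the theory of orthogonal series [see Kashin and Saakyan (1989)]. The same logarithmic factor appears in discrepancy theory and in differential privacy [see Matoušek, Nikolov and Talwar (2020), Edmonds, Nikolov and Ullman (2020)].

The upper bound combines three known devices in such a way that no factor $\log\log N$ is lost. They are random scaling of coordinates [Andoni, Krauthgamer and Onak (2011), Andoni (2017)], randomization with a squared cosine density [Kindler, O'Donnell, Rao and Wigderson (2008)], and compression of a random message by hashing [Braverman and Rao (2014), Li and El Gamal (2018)].

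Section 2 states the general lower bound and the main theorem. Section 3 treats other index classes and related procedures, and Section 4 removes the common randomness. The proofs are collected in Section 5.

## 2 Tests with $B$ bits and their separation rate

Fix a constant $A\ge3$ and an integer $s>d/2$. Let $\|f\|_{C^s}$ be the largest supremum norm among the partial derivatives of $f$ of orders $0,\dots,s$. We assume that
$$f_1,f_2\in\mathcal F=\{f\in C^s([0,1]^d):\|f\|_{C^s}\le A\}. \tag{2.1}$$
All design points and errors are independent, the errors have mean $0$ and variance $1$, and
$$A^{-1}\le r_i\le A,\qquad 0\le\sigma_i\le A,\qquad E\varepsilon_{ij}^4\le A,\qquad n_i\ge N/A. \tag{2.2}$$
The sites know $A,s,n_1,n_2$. The functions $r_i,\sigma_i$ and the error distributions are unknown, and no smoothness is required of them.

In a *$B$-bit test* both sites observe a random element $\omega$, independent of the data, which is called the common randomness. They then send $B$ bits in total. The sender of each bit is determined by $\omega$ and the preceding bits. The bit itself may depend in addition on the sender's sample and private randomness. The last bit is the decision. In a *one-message test* the first $B-1$ bits are sent by site 1, and site 2 announces the decision.

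Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. A test *separates at $\rho$* if, throughout the model (2.1), (2.2), its rejection probability is at most $\alpha$ under $H_0$ and at least $1-\beta$ whenever $\|D\|_p\ge\rho$. Let $\rho_p(N,B)$ be the infimum of the numbers $\rho$ at which some $B$-bit test separates. Unless stated otherwise, the positive constants $c,C,B_0,N_0$ depend only on $d,s,A,\alpha,\beta$.

Our lower bounds hold in every submodel in which
$$\varepsilon_{ij}\sim\mathcal N(0,1),\qquad r_i\text{ and }\sigma_i\text{ are fixed and known},\qquad \sigma_i\ge 1/A. \tag{2.3}$$
The following proposition says that a random difference is invisible if, in every direction, its second moment is much smaller than $1/B$ times that of the noise. The length of the difference may be large. Inequalities between symmetric matrices refer to the Loewner order.

**Proposition 2.1.** *Assume (2.2) and (2.3). Let $\psi_1,\dots,\psi_K$ be orthonormal in $L^2([0,1]^d)$ with $\|\psi_k\|_{C^s}\le\Psi$, and write $f_\mu=\sum_k\mu_k\psi_k$ for $\mu\in\mathbb R^K$. Let $v$ be a random vector with finitely many values such that*
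$$E[vv^T]\le I,\qquad \|v\|_\infty\le V,\qquad 2K^2\Psi V\le\sqrt N .$$
*For every $B$-bit test and every $\delta\in(0,1]$ there exist a value of $v$ and functions $f_1,f_2\in\mathcal F$ with $f_2-f_1=\delta N^{-1/2}f_v$ and*
$$\mathbb P_{f_1,f_2}(\text{reject})-\mathbb P_{f_1,f_1}(\text{reject})\le 3A^{3/2}\delta\sqrt B+\frac{K^2\Psi^4}{N}. \tag{2.4}$$

**Theorem 2.2.** *Assume (2.1) and (2.2), and put $\Lambda=\min\{p,\log N\}$. For all $N\ge N_0$, $B\ge B_0$ and $1\le p\le\infty$,*
$$\frac{c}{\sqrt N}\Big(1+\frac{\Lambda^d}{\sqrt B}\Big)\le\rho_p(N,B)\le\frac{C}{\sqrt N}\Big(1+\frac{\Lambda^d}{\sqrt B}\Big). \tag{2.5}$$
*The upper bound is attained by a one-message test. The lower bound holds for every $B\ge1$ and in every submodel (2.3).*

**Remark 2.3.** For $d=1$, the processes of Dette and Neumeyer (2000) have drifts proportional to $D_w(t)=\int_0^t(f_1-f_2)w$. Here $w$ is $r_1r_2$, or $r_1r_2$ divided by the pooled design density. Under their assumptions $w$ is positive and continuously differentiable. Integration by parts gives
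$$D_w(t)=w(t)D(t)-\int_0^tD(x)w'(x)\,dx,$$
and the same formula with $1/w$ recovers $D$ from $D_w$. Hence $\|D_w\|_p$ and $\|D\|_p$ are equivalent uniformly in $p$. Theorem 2.2 therefore applies to the distances estimated by their statistics, with constants depending also on $w$.

**Remark 2.4.** Let $p=\infty$ and $B=o((\log N)^{2d})$. The proof, with $\delta=B^{-1/4}(\log N)^{-d/2}$, shows that every sequence of level $\alpha$ tests has power at most $\alpha+o(1)$ against some alternatives with $\sqrt N\|D\|_\infty\to\infty$. For $d=1$ the difference of the curves is a smoothed and truncated version of
$$x\mapsto\frac{\delta}{\sqrt N\,(t-x)},$$
where the location $t$ of the pole is unknown.

**Remark 2.5.** The cost is specific to the two-sample problem. If $f_2$ is known, site 1 can test at the rate $N^{-1/2}$ for $p=\infty$ on its own, by (5.9) and (5.12) below, and send its decision. Knowledge of the designs does not help in this way, since the proof of Proposition 2.1 conditions on all design points.

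**Remark 2.6.** Theorem 2.2 concerns orders of magnitude. We do not determine sharp constants. Our test has level at most $\alpha$ but need not be asymptotically exact, and we make no claim about its computing time.

## 3 Other index classes and related procedures

A marked empirical process may be indexed by any bounded class $\mathcal G\subset L^2([0,1]^d)$ in place of the indicators of the sets $[0,t]$. The corresponding distance is $\|f_1-f_2\|_{\mathcal G}$, where
$$\|\Delta\|_{\mathcal G}=\sup_{g\in\mathcal G}|\langle\Delta,g\rangle| .$$
Let $\rho_{\mathcal G}(N,B)$ be the separation rate for this distance. Define $\pi_2(\mathcal G)\in[0,\infty]$ by
$$\pi_2(\mathcal G)^2=\inf\Big\{\sum_{k\ge1}\|\varphi_k\|_2^2:\ \|\Delta\|_{\mathcal G}^2\le\sum_{k\ge1}\langle\Delta,\varphi_k\rangle^2\ \text{ for all }\Delta\in L^2\Big\}. \tag{3.1}$$
This is the 2-summing norm of the map $\Delta\mapsto(\langle\Delta,g\rangle)_{g\in\mathcal G}$. It is finite precisely when $\mathcal G$ lies in a Hilbert–Schmidt ellipsoid.

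**Theorem 3.1.** *Assume (2.1) and (2.2). For every bounded $\mathcal G\subset L^2([0,1]^d)$ and every fixed $B\ge B_0$,*
$$c\,\frac{\pi_2(\mathcal G)}{\sqrt B}\le\liminf_{N\to\infty}\sqrt N\rho_{\mathcal G}(N,B)\le\limsup_{N\to\infty}\sqrt N\rho_{\mathcal G}(N,B)\le C\,\pi_2(\mathcal G).$$
*In particular, with common randomness, the rate $N^{-1/2}$ is attainable with boundedly many bits if and only if $\pi_2(\mathcal G)<\infty$.*

The VC and Donsker properties, which govern the pooled theory, are thus not sufficient. The indicators of $[0,t]$ have both properties, and Theorem 2.2 excludes them. Theorem 3.1 is a statistical counterpart of the result of Andoni, Krauthgamer and Razenshteyn (2018), who related short sketches of a norm on deterministic inputs to embeddings of that norm.

**Remark 3.2.** Transmitting a fitted curve, as the quasi-residuals of Kulasekera (1995) would suggest, is far more expensive than testing. Let $d=1$ and fix $f_2$. Suppose that for every $f_1\in\mathcal F$ a message of $B$ bits allows site 2 to recover $\int_0^tf_1$, uniformly in $t$, within $C'N^{-1/2}$ with probability at least $1/2$.

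Take a smooth bump $\phi\ge0$ supported in $(0,1)$. For small $c$, the $2^m$ functions
$$cm^{-s}\sum_{k=1}^m\mu_k\phi(mx-k+1),\qquad\mu\in\{0,1\}^m,$$
lie in $\mathcal F$, and their primitives are at mutual distance at least $c'm^{-s-1}$. If $m$ is a small multiple of $N^{1/(2s+2)}$, the message therefore identifies $\mu$ with probability at least $1/2$. A uniformly distributed $\mu$ is identified with probability at most $2^{B-m}$. Hence $B$ is at least of order $N^{1/(2s+2)}$, whereas order $\log^2N$ suffices for the test.

## 4 Tests without common randomness

If $\omega$ is not available, the sites have only their data and their private randomness. This does not change the order of the cost for the Kolmogorov–Smirnov distance. For the Cramér–von Mises distance the cost rises to order $\log N$.

**Theorem 4.1.** *Assume (2.1) and (2.2), let $1\le p\le\infty$, and consider tests without common randomness.*

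*(a) For $N\ge N_0$, there is a one-message test with at most $C(\log N+\Lambda^{2d})$ bits which separates at $CN^{-1/2}$.*

*(b) For every $C'>0$ there is a $c'>0$ such that, for all sufficiently large $N$ and all $p$, any test separating at $C'N^{-1/2}$ uses at least $c'(\log N+\Lambda^{2d})$ bits.*

The additional term $\log N$ is obtained from the classical arguments of Newman (1991) and Yao (1979).

## 5 Proofs

### 5.1 Proof of Proposition 2.1

Let $\psi=(\psi_1,\dots,\psi_K)^T$ and $\Gamma=\sum_{i,j}\psi(X_{ij})\psi(X_{ij})^T$. Then $E\Gamma\le ANI$, and the expected squared Frobenius norm of $\Gamma-E\Gamma$ is at most $NK^2\Psi^4$. By Markov's inequality,
$$\Gamma\le2ANI \tag{5.1}$$
except with probability $K^2\Psi^4/N$. We condition on $\omega$ and on a design satisfying (5.1).

*Step 1: reduction to two null hypotheses.* Given the data, the probability of a transcript $\tau\in\{0,1\}^B$ is the product of the conditional probabilities of its bits. Collect the factors according to the sender and integrate over the two independent samples. This shows that under the curves $(f_\mu,f_\nu)$ the transcript has a law $P_{\mu\nu}$ of the form
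$$P_{\mu\nu}(\tau)=a_\tau(\mu)\,b_\tau(\nu),\qquad 0\le a_\tau,b_\tau\le1. \tag{5.2}$$
Write
$$H^2(P,Q)=\sum_\tau\big(\sqrt{P(\tau)}-\sqrt{Q(\tau)}\big)^2=2-2\sum_\tau\sqrt{P(\tau)Q(\tau)}.$$
Multiply the inequality $a_\tau(\mu)+a_\tau(\nu)\ge2\sqrt{a_\tau(\mu)a_\tau(\nu)}$ by $\sqrt{b_\tau(\mu)b_\tau(\nu)}$ and sum over $\tau$. We obtain the inequality of Bar-Yossef et al. (2004),
$$H^2(P_{\mu\mu},P_{\mu\nu})+H^2(P_{\nu\mu},P_{\nu\nu})\le2H^2(P_{\mu\mu},P_{\nu\nu}). \tag{5.3}$$

*Step 2: Fisher information along the null hypothesis.* Put $p_\tau(\mu)=P_{\mu\mu}(\tau)$. Since the errors are Gaussian, $p_\tau$ is either identically zero, in which case we discard it, or positive and smooth. The score of the full data,
$$S=\sum_{i,j}\psi(X_{ij})\,\varepsilon_{ij}/\sigma_i(X_{ij}),$$
is centered Gaussian with covariance matrix at most $\gamma I$, where $\gamma=2A^3N$. We have $\nabla p_\tau=p_\tau m_\tau$ with $m_\tau=E[S\mid\tau]$. For every $x\in\mathbb R^K$, Jensen's inequality gives
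$$p_\tau e^{x^Tm_\tau}\le Ee^{x^TS}\le e^{\gamma\|x\|_2^2/2}.$$
The choice $x=m_\tau/\gamma$ yields $\|m_\tau\|_2^2\le2\gamma\log(1/p_\tau)$. Hence the information matrix $\mathcal I(\mu)=\sum_\tau p_\tau m_\tau m_\tau^T$ satisfies
$$\operatorname{tr}\mathcal I(\mu)\le2\gamma\sum_\tau p_\tau\log(1/p_\tau)\le4A^3NB\qquad\text{for all }\mu. \tag{5.4}$$
Differentiating $\sqrt{p_\tau}$ along a segment and applying the Cauchy–Schwarz inequality gives, for $\nu=\mu+u$,
$$H^2(P_{\mu\mu},P_{\nu\nu})\le\frac14\int_0^1u^T\mathcal I(\mu+\vartheta u)\,u\,d\vartheta. \tag{5.5}$$

*Step 3: averaging over the common curve.* Put $M=1/(2K\Psi)$ and $u=\delta N^{-1/2}v$, so that $\|u\|_\infty\le M/K$. Let $\mu$ be uniform on $[-M,M]^K$ and independent of $v$. All points $\mu+\vartheta u$ lie in the cube
$$Q=[-M(1+1/K),\,M(1+1/K)]^K,$$
and the functions with coefficients in $Q$ belong to $\mathcal F$.

Given $v$, the density of $\mu+\vartheta u$ is at most $(1+1/K)^K\le e$ times the uniform density on $Q$. If $\mu'$ is uniform on $Q$ and independent of $v$, it follows from (5.4) that
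$$E\big[u^T\mathcal I(\mu+\vartheta u)u\big]\le e\,E\big[u^T\mathcal I(\mu')u\big]=\frac{e\delta^2}{N}E\operatorname{tr}\big(\mathcal I(\mu')E[vv^T]\big)\le4eA^3\delta^2B .$$
By (5.3) and (5.5),
$$E\,H^2(P_{\mu\mu},P_{\mu,\mu+u})\le2eA^3\delta^2B .$$
The total variation distance is at most $H$, and $\sqrt{2e}<3$. After integration over $\omega$ and the design, (2.4) therefore holds on average over $(\mu,v)$, with $f_1=f_\mu$ and $f_2=f_{\mu+u}$. Consequently it holds for some value of $(\mu,v)$. $\square$

### 5.2 Proof of the lower bound in Theorem 2.2

We work in a submodel (2.3). For $f_1=0$ and $f_2=\delta N^{-1/2}$, we have $\|D\|_p\ge\|D\|_1=2^{-d}\delta N^{-1/2}$. The Kullback–Leibler divergence of the full data from the case $f_1=f_2=0$ is at most $A^2\delta^2/2$. Pinsker's inequality, with a small constant $\delta$, gives $\rho_p(N,B)\ge cN^{-1/2}$.

For the second term in (2.5), put
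$$\kappa=\frac1{12d+8s},\qquad m=2\lceil e^{\kappa\Lambda}\rceil,\qquad K=m^d .$$
Then $m\le4e^{\kappa\Lambda}\le4N^\kappa$. Let $\phi\ge0$ be a smooth function supported in $(0,1)$ with $\int\phi^2=1$. The functions
$$\psi_k(x)=m^{d/2}\prod_{i=1}^d\phi(mx_i-k_i+1),\qquad k\in\{1,\dots,m\}^d, \tag{5.6}$$
are orthonormal, because they are supported in disjoint cubes $Q_k$ of side $1/m$. We may take $\Psi=Cm^{s+d/2}$.

Let $h_{tk}=1/(t-k)$ for $t\ne k$ and $h_{tt}=0$. Hilbert's inequality states that the matrix $(h_{tk})$ has operator norm at most $\pi$ [see Montgomery and Vaughan (1974)]. Let $T_1,\dots,T_d$ be independent and uniform on $\{m/2+1,\dots,m\}$, and define
$$v_k=\prod_{i=1}^d\frac{\sqrt{m/2}}{\pi}\,h_{T_ik_i}.$$
For $d=1$ and $x\in\mathbb R^m$,
$$E(v^Tx)^2=\pi^{-2}\sum_{t=m/2+1}^m\Big(\sum_kh_{tk}x_k\Big)^2\le\|x\|_2^2 .$$
For general $d$, the matrix $E[vv^T]$ is the $d$-th Kronecker power of the one-dimensional matrix. Thus $E[vv^T]\le I$, and we may take $V=m^{d/2}$.

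Both $K^2\Psi^4$ and $(2K^2\Psi V)^2$ are at most $Cm^{6d+4s}\le C\sqrt N$. Hence Proposition 2.1 applies for $N\ge N_0$, and the last term in (2.4) is $O(N^{-1/2})$.

Since $h_{tt}=0$, the primitive of $f_v$ is constant on the cube $Q_T$. For $t\in Q_T$,
$$\int_{[0,t]}f_v=\prod_{i=1}^d\Big(\frac{\int\phi}{\sqrt2\,\pi}\sum_{k<T_i}\frac1{T_i-k}\Big)\ge c\,(\log(m/2))^d\ge c\,(\kappa\Lambda)^d .$$
Moreover $|Q_T|^{1/p}=m^{-d/p}\ge(4e^\kappa)^{-d}$, because $\Lambda\le p$. The alternative provided by Proposition 2.1 therefore satisfies
$$\|D\|_p\ge c\,\delta\,\Lambda^dN^{-1/2}.$$
Choose $\delta=(1-\alpha-\beta)/(6A^{3/2}\sqrt B)$. For $N\ge N_0$ the right-hand side of (2.4) is then smaller than $1-\alpha-\beta$. This proves $\rho_p(N,B)\ge c\Lambda^d/\sqrt{NB}$. $\square$

### 5.3 Proof of the upper bound in Theorem 2.2

We need three auxiliary results. The first shows that each site can estimate linear functionals of its own curve without knowing its design density.

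**Lemma 5.1.** *Assume (2.1) and (2.2). There are estimators $\hat f_i$, computed from the $i$-th sample, and an event $\Omega_N$ determined by the design, such that $\mathbb P(\Omega_N)\to1$ uniformly over the model and, on $\Omega_N$,*
$$E\big[\langle\hat f_i-f_i,g\rangle^4\mid\text{design}\big]\le CN^{-2}\|g\|_2^4\qquad\text{for all }g\in L^2. \tag{5.7}$$

**Proof.** Divide $[0,1]^d$ into cubes of side $h=1/\lceil N^{1/(2s)}\rceil$. Then $n_ih^d\ge cN^{1-d/(2s)}$, which is a positive power of $N$. Let $P$ be the vector formed by an orthonormal basis of the polynomials of degree less than $s$ on the unit cube. Transfer it to each small cube $Q$ by an affine change of variable, and put
$$G_Q=\frac1{n_ih^d}\sum_{j:X_{ij}\in Q}P(X_{ij})P(X_{ij})^T .$$
We have $A^{-1}I\le EG_Q\le AI$. Let $\Omega_N$ be the event that all eigenvalues of all $G_Q$, at both sites, lie in $[1/(2A),2A]$. Bernstein's inequality for the entries and a union bound give
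$$\mathbb P(\Omega_N^c)\le Ch^{-d}\exp(-cNh^d).$$

Let $\hat f_i$ be the least squares polynomial on each cube, and $0$ if $G_Q$ is singular. On $\Omega_N$ we have $\hat f_i=\sum_jW_jY_{ij}$, where
$$W_j(x)=(n_ih^d)^{-1}P(x)^TG_Q^{-1}P(X_{ij})$$
if $x$ and $X_{ij}$ lie in the same cube $Q$, and $W_j(x)=0$ otherwise. The bound $G_Q\le2AI$, applied to the constant polynomial, shows that each cube contains at most $2An_ih^d$ design points. Hence
$$\sum_j|W_j(x)|\le C,\qquad \int|W_j|\le C/N.$$
The weights reproduce polynomials of degree less than $s$. By Taylor's formula, the conditional bias is uniformly at most $Ch^s\le CN^{-1/2}$. Furthermore,
$$\sum_j\langle W_j,g\rangle^2\le\sum_j\int|W_j|\int g^2|W_j|\le C\|g\|_2^2/N .$$
Now (5.7) follows from the inequality $E(\sum_jc_j\varepsilon_{ij})^4\le A(\sum_jc_j^2)^2$. $\square$

The second lemma describes the message. It detects a single large coordinate of a difference, while a small coordinate contributes only about its square to the length of the message.

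**Lemma 5.2.** *Suppose that site 1 holds $x\in\mathbb R^K$, site 2 holds $y\in\mathbb R^K$, and both know $\eta_1,\dots,\eta_K>0$. Put $z=x-y$. For $B\ge2$ there is a one-message $B$-bit test with the following properties, where $C_0$ is an absolute constant.*

*(a) If $\|z\|_\infty\le1/2$, it rejects with probability at most*
$$\frac4\beta\,2^{-B}\exp\Big(C_0\sum_k\big(\eta_k+z_k^4/\eta_k\big)\Big).$$

*(b) If $\|z\|_\infty\ge2$, it accepts with probability at most $\beta/2$.*

**Proof.** We may assume $\eta_k\le1/2$. Indeed, replacing a larger $\eta_k$ by $1/2$ only affects $C_0$, because $|z_k|\le1/2$ in (a). Define probability densities
$$g(u)=2\cos^2(\pi u)\,I\{|u|\le1/2\},\qquad g_\eta(u)=(1-\eta)g(u)+\frac\eta2I\{|u|\le1\}.$$
The function $\sqrt g$ is Lipschitz on $\mathbb R$. Therefore
$$|g(u-t)-g_\eta(u)|\le C\big(|t|\sqrt{g(u)}+t^2+\eta\big).$$
On $[-1,1]$ we have $g_\eta\ge(g+\eta)/2$, and for $|t|\le1/2$ this interval contains the support of $g(\cdot-t)$. Using $2t^2\le\eta+t^4/\eta$, we obtain
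$$\int_{-1}^1\frac{g(u-t)^2}{g_\eta(u)}\,du=1+\int_{-1}^1\frac{(g(u-t)-g_\eta(u))^2}{g_\eta(u)}\,du\le1+C_0(\eta+t^4/\eta). \tag{5.8}$$

Put $G(u)=\prod_kg(u_k)$, $\tilde G(u)=\prod_kg_{\eta_k}(u_k)$ and $J=\beta2^{B-2}$. The common randomness is a Poisson process of points $(U,T)$ in $\mathbb R^K\times(0,\infty)$ with Lebesgue intensity. Each point carries an independent uniform label in $\{0,1\}^{B-1}$.

Site 1 selects the point $(U^*,T^*)$ which minimizes $T/G(U-x)$ and sends its label. Site 2 forms the list
$$\mathcal L=\{(U,T):T\le J\tilde G(U-y)\},$$
whose expected size is $J$. It accepts if and only if some point in $\mathcal L$ carries the label it has received.

By the mapping theorem, the points $(U,T/G(U-x))$ with $G(U-x)>0$ form a Poisson process with intensity $G(u-x)\,du\,dt$. Hence $U^*$ has density $G(\cdot-x)$, and $T^*/G(U^*-x)$ is standard exponential and independent of $U^*$.

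In case (a), rejection requires that the selected point is not in $\mathcal L$. By Markov's inequality this has probability at most
$$\frac1J\,E\frac{T^*}{\tilde G(U^*-y)}=\frac1J\prod_k\int_{-1}^1\frac{g(u-z_k)^2}{g_{\eta_k}(u)}\,du,$$
and (5.8) gives the assertion.

In case (b) we have $\|U^*-y\|_\infty\ge3/2$, so the selected point is not in $\mathcal L$. The labels are independent of the points. Acceptance therefore has probability at most $J2^{-(B-1)}=\beta/2$. $\square$

It remains to convert the distance $\|D\|_p$ into one large coordinate. We may assume $p\ge4$, because $\rho_p\le\rho_4$ for $p\le4$.

Let $L=\lceil\log_2N\rceil$. For $l\in\{1,\dots,L\}^d$, put $|l|=l_1+\dots+l_d$, and let $\mathcal R_l$ be the partition of $[0,1)^d$ into dyadic boxes with sides $2^{-l_1},\dots,2^{-l_d}$. For an array $a=(a_R)$ indexed by all these boxes, write $a_l=(a_R)_{R\in\mathcal R_l}$ and
$$w_l=2^{-|l|/p},\qquad\|a\|_*=\sum_lw_l\|a_l\|_p,\qquad q=\sum_lw_l .$$
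Note that $q\le\min\{L,p/\log2\}^d\le C\Lambda^d$.

For $t\in[0,1)$, the interval $[0,2^{-L}\lfloor2^Lt\rfloor)$ is a disjoint union of siblings of dyadic intervals containing $t$, with at most one of each length. For $t\in[0,1)^d$, let $R_l(t)\in\mathcal R_l$ be the product of the siblings of lengths $2^{-l_i}$ in the $d$ coordinates. Then
$$|D(t)|\le\sum_l\Big|\int_{R_l(t)}(f_1-f_2)\Big|+2Ad\,2^{-L}.$$
If $t$ is uniformly distributed, so is $R_l(t)$ in $\mathcal R_l$. Minkowski's inequality therefore gives
$$\sqrt N\|D\|_p\le\|a\|_*+2AdN^{-1/2}\qquad\text{for }a_R=\sqrt N\int_R(f_1-f_2). \tag{5.9}$$

Let $E_l$ and $E_R$ be independent standard exponential variables. For $\lambda>0$ and $R\in\mathcal R_l$, define random scales
$$\theta_l=\max\{1/q,\,E_l/w_l\},\qquad\xi_R=E_R^{1/p},\qquad h_R=\lambda\,\theta_l\,\xi_R,$$
where $\xi_R=1$ if $p=\infty$.

**Lemma 5.3.** *For $4\le p\le\infty$ and every nonzero array $a$,*
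$$1-\frac{\lambda}{\|a\|_*}\le\mathbb P\Big(\max_R\frac{|a_R|}{h_R}\ge1\Big)\le\frac{2\|a\|_*}{\lambda}. \tag{5.10}$$
*Moreover,*
$$\sum_R|R|\,E\,h_R^{-2}\le4q^2/\lambda^2. \tag{5.11}$$

**Proof.** By scaling we may take $\lambda=1$. Let $\xi$ have the law of $\xi_R$. Since $p\ge4$, we have $E\xi\le1$, $E\xi^{-2}\le\sqrt\pi\le2$ and $E\xi^{-1}\le2$.

Put $M_l=\max_{R\in\mathcal R_l}|a_R|/\xi_R$. Multiplying distribution functions shows that $M_l$ has the law of $\|a_l\|_p/\xi$. The event in (5.10) occurs if and only if $\theta_l\le M_l$ for some $l$. Since $\mathbb P(\theta_l\le u)\le w_lu$, its probability is at most $\sum_lw_lEM_l\le2\|a\|_*$.

For all $u\ge0$ we also have $\mathbb P(\theta_l>u)\le\exp(-w_l(u-1/q))$. Put $Z=\sum_lw_lM_l$. Given the variables $\xi_R$, the complementary event has probability at most $e^{1-Z}\le1/Z$. Now $Z/\|a\|_*$ is a convex combination of variables with the law of $1/\xi$. The inequality between the harmonic and the arithmetic mean gives $E[\|a\|_*/Z]\le E\xi\le1$. This proves (5.10).

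Finally,
$$E\theta_l^{-2}=\int_{1/q}^\infty2u^{-3}\,\mathbb P(\theta_l\le u)\,du\le2w_lq .$$
Since $\sum_{R\in\mathcal R_l}|R|=1$, this yields (5.11). $\square$

We can now construct the test. Let $\lambda=C_1(1+q/\sqrt B)$, where $C_1\ge1$ is chosen below. The sites draw the scales $h_R$ from their common randomness. They then apply Lemma 5.2, with independent common randomness, to
$$x_R=\frac{\sqrt N}{h_R}\int_R\hat f_1,\qquad y_R=\frac{\sqrt N}{h_R}\int_R\hat f_2,\qquad\eta_R=\frac{|R|}{h_R^2}.$$

Condition on a design in $\Omega_N$. We have $z_R=(a_R+e_R)/h_R$, where $a$ is the array in (5.9) and $e$ is the array of estimation errors. The latter is independent of the scales. By Lemma 5.1,
$$Ee_R^4\le C|R|^2,\qquad E\|e\|_*\le\sum_lE\|e_l\|_4\le C\sum_l2^{-|l|/4}\le C. \tag{5.12}$$

Under $H_0$ we have $a=0$. Applying (5.10) to $2e$ gives $\mathbb P(\|z\|_\infty>1/2)\le C/C_1$. By (5.11) and (5.12),
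$$E\sum_R\Big(\eta_R+\frac{z_R^4}{\eta_R}\Big)=\sum_R\Big(|R|+\frac{Ee_R^4}{|R|}\Big)E\,h_R^{-2}\le\frac{Cq^2}{\lambda^2}\le\frac{CB}{C_1^2}.$$
The exponent in Lemma 5.2(a) thus exceeds $B/2$ with probability at most $C/C_1^2$. The unconditional rejection probability is therefore at most
$$\mathbb P(\Omega_N^c)+\frac{C}{C_1}+\frac4\beta\Big(\frac{\sqrt e}{2}\Big)^B .$$
This is at most $\alpha$ if $C_1$, $B_0$ and $N_0$ are large enough.

Now suppose that $\|a\|_*\ge C_2\lambda$. By (5.12), $\|a+e\|_*\ge C_2\lambda/2$ except with probability $C/C_2$. On this event, (5.10) applied to $(a+e)/2$ shows that $\|z\|_\infty\ge2$ except with probability $4/C_2$. By Lemma 5.2(b), the acceptance probability is at most
$$\mathbb P(\Omega_N^c)+C/C_2+\beta/2 .$$
This is at most $\beta$ if $C_2$ and $N_0$ are large enough. In view of (5.9), the test separates at $C\lambda N^{-1/2}$, which is the upper bound in (2.5). $\square$

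### 5.4 Proof of Theorem 3.1

Write $\pi_2=\pi_2(\mathcal G)$. If $\pi_2=0$, the distance vanishes identically and there is nothing to prove.

For the upper bound let $0<\pi_2<\infty$. Choose functions $\varphi_k$ as in (3.1) with $\sum_k\|\varphi_k\|_2^2\le2\pi_2^2$. Let $Z=\sum_k\zeta_k\varphi_k$, where the $\zeta_k$ are common independent standard normal variables. Apply Lemma 5.2 with $K=1$, $\eta_1=1$ and
$$x=\frac{\sqrt N\langle\hat f_1,Z\rangle}{C_1\pi_2},\qquad y=\frac{\sqrt N\langle\hat f_2,Z\rangle}{C_1\pi_2}.$$
On $\Omega_N$, Lemma 5.1 shows that the estimation error in $x-y$ has second moment at most $C/C_1^2$. Hence the level is at most $\mathbb P(\Omega_N^c)+C/C_1^2+C2^{-B}$.

The variable $\langle f_1-f_2,Z\rangle$ is centered normal with standard deviation at least $\|f_1-f_2\|_{\mathcal G}$. If this distance is at least $C_1C_2\pi_2N^{-1/2}$, then $|x-y|\ge2$ except with probability $\mathbb P(\Omega_N^c)+C/C_1^2+C/C_2$. Lemma 5.2(b) and a large choice of the constants complete this part.

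For the lower bound, call $\Delta_1,\dots,\Delta_m\in L^2$ a Bessel family if $\sum_k\langle\Delta_k,g\rangle^2\le\|g\|_2^2$ for all $g$. We use Pietsch's domination theorem [see Diestel, Jarchow and Tonge (1995), Theorem 2.12]. It states that if $\sum_k\|\Delta_k\|_{\mathcal G}^2\le S_0$ for all Bessel families, then there is a probability measure $\nu$ on the unit ball of $L^2$ such that
$$\|\Delta\|_{\mathcal G}^2\le S_0\int\langle\Delta,g\rangle^2\,\nu(dg)\qquad\text{for all }\Delta .$$
The second moment operator of $\nu$ has trace at most $1$, and its spectral decomposition then gives $\pi_2^2\le S_0$.

Consequently, for every $0<S_0<\pi_2^2$ there is a Bessel family with $S:=\sum_k\|\Delta_k\|_{\mathcal G}^2>S_0$. Orthogonal projection preserves the Bessel property, and $\|\cdot\|_{\mathcal G}$ is continuous on $L^2$. We may therefore assume that the $\Delta_k$ are polynomials, and we omit those with $\|\Delta_k\|_{\mathcal G}=0$.

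Let $\psi_1,\dots,\psi_K$ be an orthonormal basis of their span. Define $v$ by
$$f_v=\sqrt S\,\Delta_k/\|\Delta_k\|_{\mathcal G}\qquad\text{with probability }\|\Delta_k\|_{\mathcal G}^2/S .$$
Then $E[vv^T]\le I$ and $\|f_v\|_{\mathcal G}=\sqrt S$. The numbers $K,\Psi,V$ do not depend on $N$. Proposition 2.1, with $\delta$ chosen as at the end of Section 5.2, gives
$$\liminf_{N\to\infty}\sqrt N\rho_{\mathcal G}(N,B)\ge c\sqrt{S_0/B}.$$
Letting $S_0$ increase to $\pi_2^2$ finishes the proof. $\square$

### 5.5 Proof of Theorem 4.1

(a) Take the test of Section 5.3 with error probabilities $\alpha/2,\beta/2$ and with $B=\max\{B_0,\lceil\Lambda^{2d}\rceil\}$. Truncate each number $\int_R\hat f_i$ to $[-A,A]$, and round it to a multiple of $2^{-dL}N^{-1/2}$. This preserves (5.12), so the analysis of the test is unchanged.

There are now at most $\exp(N^C)$ possible pairs of input arrays. Given $\omega$, the decision is a function of this pair. Draw $\lceil N^{C_3}\rceil$ independent copies of $\omega$, where $C_3$ is a large constant. Hoeffding's inequality and a union bound show that, with positive probability, the following holds for every pair: the proportion of copies leading to rejection differs from the rejection probability by at most $\min\{\alpha,\beta\}/2$.

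Fix such a list in advance. Site 1 privately selects a uniform member of the list and adds its index to the message. This costs $O(\log N)$ further bits.

(b) The bound $B\ge c'\Lambda^{2d}$ follows from Theorem 2.2. For the logarithmic term, fix a submodel (2.3), and use the functions (5.6) with $m=\lceil N^\kappa\rceil$ and $K=m^d$. The $2^K$ functions $(K\Psi)^{-1}f_\mu$, $\mu\in\{0,1\}^K$, belong to $\mathcal F$.

For two of them, let $k$ be minimal in the coordinatewise order among the indices at which the coefficients differ. On $Q_k$ we then have $|D(t)|=(K\Psi)^{-1}\int_{[0,t]}\psi_k$. Thus
$$\|D\|_p\ge\|D\|_1\ge cK^{-5/2}\Psi^{-1}\ge cm^{-3d-s}\ge cN^{-1/4},$$
which exceeds $C'N^{-1/2}$ for large $N$.

Without common randomness, the factorization (5.2) holds for the unconditional law of the transcript, because the two samples are independent. Write it as $a_\tau(f_1)b_\tau(f_2)$. For distinct members $f,f'$ of our family, the rejection probabilities under $(f',f)$ and $(f,f)$ differ by at least $\gamma=1-\alpha-\beta$. Hence
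$$\max_\tau|a_\tau(f)-a_\tau(f')|\ge\gamma2^{-B}.$$
The cube $[0,1]^{2^B}$ contains at most $(1+2^B/\gamma)^{2^B}$ points with this mutual separation. Therefore
$$2^B\log(1+2^B/\gamma)\ge K\log2\ge N^{\kappa}\log2,$$
and $B\ge c\log N$ follows for large $N$. $\square$
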